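# Optimal Sample Sizes for Polynomial Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertoni, Campadelli, Morpurgo and Panizza characterized polynomial uniform convergence under a fixed distribution through $M(t)$, the expected fraction of a $t$-sample that can be shattered. They asked for tight bounds on the sample size in terms of this parameter. We prove that the expected uniform deviation is at most a constant times $t^{-1/2}\bigl(1+\sum_{s\le t}M(s)/\sqrt s\bigr)$, and that this order is attained for every possible decay of $M$. This gives the optimal sample size, with no logarithmic gap. The bound also holds for real-valued classes, where it strengthens the entropy integral theorem of Rudelson and Vershynin: the worst-case combinatorial dimension is replaced by the expected dimension of a random sample.

## 1 Introduction

Many guarantees in learning theory rest on *uniform convergence*: one sample must estimate the probabilities of all the events of a class at once. When the distribution is arbitrary, the number of examples needed is governed by the Vapnik–Chervonenkis dimension [VaCh71]. When it is fixed, this dimension can be far too pessimistic, because a random sample may never contain the large shattered sets.

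Bertoni et al. [BeCaMoPa92] therefore considered $M(n,t)$, the expected size of the largest shattered subset of a $t$-sample, divided by $t$, for the $n$-th class of a family. Their main result (Theorem 4.3 there) is that polynomially many examples suffice iff $M(n,t)=O(n/t^\beta)$ for some $\beta>0$. For accuracy $\epsilon$ and confidence $1-\delta$, their proof gives about $(n/\epsilon^2)^{1/\beta}/(\epsilon^2\delta)$ examples. They left tight bounds as an open problem.

Chaining, together with Haussler's packing bound [Ha95], bounds the expected deviation by $O(\sqrt{M}+t^{-1/2})$; see [BaMe02]. This lowers the sample size to $O((n/\epsilon^2)^{1/\beta}+\epsilon^{-2}\ln(1/\delta))$. Sharp rates are known under the stronger hypothesis of polynomial bracketing entropy [Du78] [Ha21]. Talagrand [Ta88] used shattered subsamples to study the central limit theorem and the rate in the law of large numbers for one fixed class of sets. We claim no priority for asymptotic equivalences in that setting.

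For real-valued classes, Rudelson and Vershynin [RuVe06], improving on [MeVe03], bounded Dudley's entropy integral by $C\int\sqrt{v(\gamma)}\,d\gamma$, where $v(\gamma)$ is the largest size of a set shattered with margin $\gamma$. Alon et al. [AlHaMoWa26] recently obtained the optimal sample size at the optimal scale in terms of $v(\gamma)$. Neither bound depends on the distribution.

How much does $M$ say about the rate? In this paper we extend $M$ to $[0,1]$-valued classes and show that the uniform deviation $\pi_F^{(t)}$ always satisfies

$$\mathrm E\,\pi_F^{(t)}\le \frac{C}{\sqrt t}\sum_{s=1}^t\frac{M(s)}{\sqrt s}+\frac1{2\sqrt t}.$$

This inequality contains the $\sqrt M$ bound, the polynomial bracketing rates for sets, and the Rudelson–Vershynin bound. For every decay of $M$ we construct two Boolean classes with identical $M$, of which one attains this upper bound and the other has expected deviation exactly $M(t)$, the order of the standard lower bound. Under the condition $M(n,t)=O(n/t^\beta)$, the sample size at fixed confidence is as follows.

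| | from the $\sqrt M$ bound | optimal order |
|---|---|---|
| $\beta<1/2$ | $(n/\epsilon^2)^{1/\beta}$ | $(n/\epsilon)^{1/\beta}$ |
| $\beta=1/2$ | $n^2/\epsilon^4$ | $(n/\epsilon)^2\ln^2(1/\epsilon)$ |
| $1/2<\beta\le1$ | $(n/\epsilon^2)^{1/\beta}$ | $n^{1/\beta}/\epsilon^2$ |

Section 2 gives the definitions and the classical tools. Section 3 bounds covering numbers by shattered subsamples. Section 4 derives the rates and proves their optimality. Section 5 treats consistent learning algorithms.

**Notation.** We write $\#S$ for cardinality, and $\log$ and $\ln$ for the binary and natural logarithms. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 Preliminary Definitions and Results

We consider triples $\langle X,P,F\rangle$, where $P$ is a probability measure on $X$ and $F$ is a nonempty class of measurable functions $X\to[0,1]$. The class is *Boolean* if all values are 0 or 1. We assume the usual measurability of suprema over $F$. It holds if $X$ or $F$ is countable, and in all our examples.

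For a sample $\underline x=(x_1,\dots,x_t)$ drawn independently from $P$, put

$$\nu_f(\underline x)=\frac1t\sum_{i=1}^t f(x_i),\qquad \pi_F^{(t)}(\underline x)=\sup_{f\in F}|\nu_f(\underline x)-Pf|,$$

where $Pf=\int f\,dP$. The *sample size* $T(\epsilon,\delta)$ is the least $t_0$ such that $\Pr\{\pi_F^{(t)}>\epsilon\}\le\delta$ for all $t\ge t_0$. We always take $0<\epsilon,\delta\le1/2$. A family $\{\langle X_n,P_n,F_n\rangle\}_{n\ge1}$ is *polynomially uniformly convergent* if its sample sizes $T_n(\epsilon,\delta)$ are bounded by a polynomial in $n,1/\epsilon,1/\delta$.

**Definition 2.1** *Let $\gamma>0$. A set $I\subseteq\{1,\dots,t\}$ is $\gamma$-shattered on $\underline x$ if there are levels $(h_i)_{i\in I}$ such that, for every $S\subseteq I$, some $f\in F$ has $f(x_i)\ge h_i+\gamma$ on $S$ and $f(x_i)\le h_i$ on $I\setminus S$. Let $D_\gamma(t)$ be the expected largest size of such a set, with $D_\gamma(0)=0$, and put*

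$$M_\gamma(t)=\frac{D_\gamma(t)}t,\qquad M(t)=\int_0^1M_\gamma(t)\,d\gamma,\qquad U(t)=\frac1{\sqrt t}\sum_{s=1}^t\frac{M(s)}{\sqrt s}.$$

For a Boolean class, $M_\gamma$ does not depend on $\gamma\in(0,1]$, so $M$ is exactly the parameter of [BeCaMoPa92]. In that case $\Delta_F(\underline x)$ denotes the number of restrictions of $F$ to the sample, and $H_F(t)=\mathrm E\log\Delta_F(\underline x)$ is the *entropy*. For real $y>0$ we write $M_\gamma(y)=M_\gamma(\lceil y\rceil)$, and likewise for $M$.

**Lemma 2.1** *$D_\gamma(t)$ is nondecreasing in $t$ and $M_\gamma(t)$ is nonincreasing in $t$. If $K$ is a random nonnegative integer and $\lambda>0$ satisfies $\mathrm EK\le\lambda$, then $\mathrm E D_\gamma(K)\le3\lambda M_\gamma(\lambda)$.*

**Proof.** The first claim is clear. Deleting a random index from a $t$-sample preserves on average a fraction $1-1/t$ of a largest shattered set, which gives the second.

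If $\lambda\le1$, use $D_\gamma(K)\le KM_\gamma(1)$. Otherwise let $l=\lceil\lambda\rceil\le2\lambda$. The first two claims give $D_\gamma(K)\le(K+l)M_\gamma(l)$, and we take expectations. □

In particular $M(t)\le U(t)$. Comparison with an integral gives, for $a,b\ge0$,

$$\sum_{s\ge1}\frac{\min(a,b/s)}{\sqrt s}\le4\sqrt{ab}.\tag{1}$$

We now recall three classical facts. For a probability measure $Q$, let $\mathcal N_Q(r)$ be the least number of closed $L_2(Q)$-balls of radius $r$, centred in $F$, that cover $F$. Put $\mathcal I(Q)=\int_0^1\sqrt{\ln\mathcal N_Q(r)}\,dr$. Let $Q_{\underline x}$ be the empirical measure of the sample, and let $\sigma_i$ be independent fair signs.

Symmetrization and Dudley's inequality [VaWe96, Lemma 2.3.1, Corollary 2.2.8], applied to $F-f_0$ for a fixed $f_0\in F$, give

$$\mathrm E\,\pi_F^{(t)}\le\frac C{\sqrt t}\,\mathrm E\,\mathcal I(Q_{\underline x})+\frac1{2\sqrt t}.\tag{2}$$

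The last term accounts for $f_0$. Conversely [VaWe96, Lemma 2.3.6],

$$\mathrm E\,\pi_F^{(t)}\ge\frac1{2t}\,\mathrm E\sup_{f\in F}\Big|\sum_{i=1}^t\sigma_i\,(f(x_i)-Pf)\Big|.\tag{3}$$

Finally, the bounded differences inequality [Mc89] gives, for either sign and every $a>0$,

$$\Pr\{\pm(\pi_F^{(t)}-\mathrm E\,\pi_F^{(t)})\ge a\}\le e^{-2ta^2}.\tag{4}$$

It follows from (4) that

$$t\ge T(\epsilon,1/2)\ \Rightarrow\ \mathrm E\,\pi_F^{(t)}\le\epsilon+t^{-1/2}.\tag{5}$$

## 3 Shattered subsamples and covering numbers

In this section we bound $\mathcal I(P)$ in terms of $M$. We work with *partial concepts*, that is, functions with values in $\{0,1,*\}$. Two of them *conflict* at a point if one equals 0 there and the other equals 1. A nonempty class $G$ of partial concepts *shatters* a set of sample indices if it realizes every 0–1 pattern on them. Let $Z_s$ be the number of index sets shattered on a random $s$-sample, the empty set included, and let $V_s$ be the largest size of one.

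The first lemma replaces Sauer's bound, which would cost a logarithm. It compares a sample with its one-point deletions, as is done in [HaLiWa94] and [BoLuMa00].

**Lemma 3.1** $\displaystyle \mathrm E\log Z_m\le2\sum_{s=1}^m\frac{\mathrm EV_s}s.$

**Proof.** Fix an $s$-sample, and let $q_i$ be the fraction of the shattered sets that contain $i$. Subsets of shattered sets are shattered, so $q_i\le1/2$. Moreover $\sum_iq_i$ is the average size of a shattered set, so it is at most $V_s$.

Deleting the $i$-th point lowers $\log Z_s$ by $-\log(1-q_i)\le2q_i$. Averaging over $i$ and over the sample gives $\mathrm E\log Z_s-\mathrm E\log Z_{s-1}\le2\,\mathrm EV_s/s$. Sum over $s$ and use $Z_0=1$. □

A Boolean class shatters at least $\Delta_F(\underline x)$ sets [Pa85]. Hence, for Boolean classes,

$$tM(t)\le H_F(t)\le2\sum_{s=1}^tM(s).\tag{6}$$

The second lemma adapts the separating tree argument of [MeVe03] to partial concepts. Its gluing step goes back to [Pa85] and [AlBeCeHa97].

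**Lemma 3.2** *Let $G\subseteq\{0,1,*\}^m$ be nonempty and let $k\ge0$. Suppose that every member has at most $k$ stars and that any two members conflict in more than $k$ coordinates. Then $G$ shatters at least $\sqrt{\#G}$ sets.*

**Proof.** We use induction on $N=\#G$, the case $N=1$ being trivial. Let $a_i,b_i,c_i$ count the members with $0,1,*$ in coordinate $i$. For $N\ge2$ we have $\sum_ia_ib_i>\binom N2k\ge N^2k/4$. Since $\sqrt{a_ib_i}\le N/2$,

$$\sum_i2\sqrt{a_ib_i}\ge\frac4N\sum_ia_ib_i>Nk\ge\sum_ic_i.$$

So some $i$ has $2\sqrt{a_ib_i}>c_i$. For this $i$ we have $a_i,b_i\ge1$ and $\sqrt{a_i}+\sqrt{b_i}>\sqrt N$.

Let $G_0$ and $G_1$ consist of the members with 0 and with 1 in coordinate $i$. By induction they shatter at least $\sqrt{a_i}$ and $\sqrt{b_i}$ sets. All these sets are shattered by $G$, and none contains $i$. If both $G_0$ and $G_1$ shatter $I$, then $G$ also shatters $I\cup\{i\}$. Thus $G$ shatters at least $\sqrt{a_i}+\sqrt{b_i}$ sets. □

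We now return to $F$. Put $\gamma_j=2^{-j-9}$ and, for $y>0$,

$$L(y)=\sum_{j\ge0}4^{-j}M_{\gamma_j}(4^{-j}y),\qquad A(y)=\frac1y\int_0^yL(z)\,dz.$$

Both functions are nonincreasing. We write $\|\cdot\|$ for the norm of $L_2(P)$.

The next lemma is the central step. Sampling from a separated set is due to Dudley [Du78], working inside a ball follows [RuVe06], and coding real functions by partial concepts appears in [BaLo98]. The additional ingredient is a random threshold whose margin is proportional to its distance from the centre of the ball.

**Lemma 3.3** *Let $N\ge2$, $r>0$ and $g,f_1,\dots,f_N\in F$. If $\|f_a-g\|\le2r$ for all $a$ and $\|f_a-f_b\|>r$ for all $a\ne b$, then*

$$r^2\le1500\,A(r^{-2}\ln N).$$

**Proof.** Give $X\times[-1,1]$ the probability measure $d\mu=dP(x)\,|u|\,du$. Let $\alpha=2^{-8}$ and $\phi_a=f_a-g$. For $u\ne0$ define

$$\tilde f_a(x,u)=\begin{cases}0&\text{if }\phi_a(x)/u\le1,\\ 1&\text{if }\phi_a(x)/u\ge1+\alpha,\\ *&\text{otherwise.}\end{cases}$$

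Let $Z_s$ and $V_s$ refer to the class $\{\tilde f_1,\dots,\tilde f_N\}$ and the measure $\mu$.

*Stars and conflicts.* For fixed $x$, a star occurs when $u$ lies between $\phi_a(x)/(1+\alpha)$ and $\phi_a(x)$. The stars of $\tilde f_a$ therefore have measure

$$\tfrac12\big(1-(1+\alpha)^{-2}\big)\|\phi_a\|^2\le4\alpha r^2=r^2/64.$$

If $u\neq 0$ lies strictly between $\phi_a(x)$ and $\phi_b(x)$, then exactly one of $\tilde f_a,\tilde f_b$ equals 0 at $(x,u)$. The integral of $|u|$ over an interval of length $l$ is at least $l^2/4$, so these points have measure at least $r^2/4$. After removing the stars, $\tilde f_a$ and $\tilde f_b$ conflict on a set of measure at least $r^2/4-r^2/32=7r^2/32$.

*Lower bound on $Z_m$.* Let $m=\lceil60r^{-2}\ln N\rceil$ and $k=mr^2/12$. Since $r<1$, we have $m\le62r^{-2}\ln N$. A binomial variable $W$ satisfies $\mathrm Ee^{\pm W}\le\exp((e^{\pm1}-1)\mathrm EW)$. So, on an $m$-sample from $\mu$, Markov's inequality gives

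$$\Pr\{\tilde f_a\text{ has more than }k\text{ stars}\}\le e^{(e-1)mr^2/64-k}\le e^{-mr^2/20},$$

$$\Pr\{\tilde f_a,\tilde f_b\text{ have at most }k\text{ conflicts}\}\le e^{k-7(1-1/e)mr^2/32}\le e^{-mr^2/20}.$$

There are at most $N^2$ such events, and $N^2e^{-mr^2/20}\le1/N\le1/2$. By Lemma 3.2, $Z_m\ge\sqrt N$ with probability at least $1/2$. Hence

$$\mathrm E\log Z_m\ge\tfrac14\ln N.\tag{7}$$

*Upper bound on $V_s$.* Let $I$ be shattered on the sample $(x_i,u_i)_{i\le s}$, and put $K_j=\{i:2^{-j-1}<|u_i|\le2^{-j}\}$ for $j\ge0$.

If $u_i>0$, the labels 0 and 1 mean $f_a(x_i)\le g(x_i)+u_i$ and $f_a(x_i)\ge g(x_i)+(1+\alpha)u_i$. If $u_i<0$, both inequalities are reversed. In either case the two conditions are separated by a gap that does not depend on $a$, and its width is $\alpha|u_i|\ge\gamma_j$ for $i\in K_j$. Thus $I\cap K_j$ is $\gamma_j$-shattered by $F$.

The $x_i$ are independent of the $u_i$, and $\mathrm E\,\#K_j\le4^{-j}s$. By Lemma 2.1,

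$$\mathrm EV_s\le\sum_{j\ge0}\mathrm E\,D_{\gamma_j}(\#K_j)\le3sL(s).\tag{8}$$

Combining (7), Lemma 3.1 and (8), we obtain

$$\tfrac14\ln N\le6\sum_{s=1}^mL(s)\le6mA(m)\le372\,r^{-2}(\ln N)\,A(r^{-2}\ln N).$$

The claim follows. □

**Theorem 3.1** *For every $\langle X,P,F\rangle$,*

$$\int_0^1\sqrt{\ln\mathcal N_P(r)}\,dr\le C\sum_{s\ge1}\frac{M(s)}{\sqrt s}.$$

**Proof.** We may assume that the series converges. Since $M_\gamma$ is nonincreasing in $\gamma$, integrating over the intervals $(\gamma_j/2,\gamma_j]$ gives $\sum_j2^{-j}M_{\gamma_j}(y)\le2^{10}M(y)$. By Fubini's theorem and a change of variable in each term,

$$\int_0^\infty\frac{A(y)}{\sqrt y}\,dy=2\int_0^\infty\frac{L(y)}{\sqrt y}\,dy=2\sum_{j\ge0}2^{-j}\int_0^\infty\frac{M_{\gamma_j}(y)}{\sqrt y}\,dy\le2^{12}\sum_{s\ge1}\frac{M(s)}{\sqrt s}.\tag{9}$$

In particular $A(y)\to0$ as $y\to\infty$.

For $k\ge1$ let $r_k=2^{-k}$. Let $N_k$ be the largest number of members of $F$ that lie in one ball of radius $2r_k$ centred in $F$ and have pairwise distances greater than $r_k$. It is finite by Lemma 3.3. A maximal separated set is a cover, and $\mathcal N_P(1)=1$, so $\mathcal N_P(r_k)\le N_1\cdots N_k$. With $y_l=r_l^{-2}\ln N_l$, this gives

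$$\mathcal I(P)\le\sum_{k\ge1}r_k\sum_{l\le k}\sqrt{\ln N_l}=2\sum_{l\ge1}r_l^2\sqrt{y_l}=\int_0^\infty\Big(\sum_{l:\,y_l\ge y}r_l^2\Big)\frac{dy}{\sqrt y}.$$

If $y_l\ge y>0$, then Lemma 3.3 gives $r_l^2\le1500A(y)$. The inner sum is therefore part of a geometric series of ratio $1/4$, and is at most $2000A(y)$. Now apply (9). □

Let $v(\gamma)$ be the largest size of a $\gamma$-shattered subset of $X$. Then $M_\gamma(s)\le\min(1,v(\gamma)/s)$ for every $P$. By (1), the series in Theorem 3.1 is at most $4\int_0^1\sqrt{v(\gamma)}\,d\gamma$, so we recover the entropy integral bound of [RuVe06]. The series can also converge when $v(\gamma)$ is infinite for every $\gamma\le1$. An example is the class of all subsets of a countable space whose masses satisfy $\sum_i\sqrt{p_i}<\infty$.

## 4 Rate of uniform convergence: distribution–dependent case

We first bound the expected deviation from above and from below. We then show that both bounds are attained, and translate them into sample sizes.

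**Theorem 4.1** *For every $\langle X,P,F\rangle$ and every $t\ge1$,*

$$\mathrm E\,\pi_F^{(t)}\le C\,U(t)+\frac1{2\sqrt t}.$$

**Proof.** Let $M^{\underline x}$ be the parameter of $\langle X,Q_{\underline x},F\rangle$. An $s$-sample from $Q_{\underline x}$ has the form $(x_{i_1},\dots,x_{i_s})$, with indices independent of $\underline x$. A shattered set contains no repeated point, and at most $\min(s,t)$ of the indices are distinct.

Conditioning on the indices and using Lemma 2.1, we get $\mathrm EM^{\underline x}(s)\le M(s)$ for $s\le t$, and $\mathrm EM^{\underline x}(s)\le tM(t)/s$ for $s>t$. Hence

$$\mathrm E\sum_{s\ge1}\frac{M^{\underline x}(s)}{\sqrt s}\le\sqrt t\,U(t)+2\sqrt t\,M(t)\le3\sqrt t\,U(t).$$

Apply Theorem 3.1 to $Q_{\underline x}$ and substitute in (2). □

Since $M(s)\le\min(1,tM(t)/s)$ for $s\le t$, inequality (1) gives $U(t)\le4\sqrt{M(t)}$. So Theorem 4.1 implies the $\sqrt M$ bound.

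It also implies the bracketing rates. Suppose that a Boolean class is covered by $N(u)$ brackets $\{f:f_-\le f\le f_+\}$, with Boolean endpoints and $P(f_+-f_-)\le u$. Then $\mathrm E\Delta_F\le N(u)(1+u)^s$ on $s$-samples, so $sM(s)\le\log N(u)+2su$. If $\log N(u)=O(u^{-a})$ with $a>1$, we get $M(s)=O(s^{-1/(1+a)})$. Theorem 4.1 then gives the rate $t^{-1/(1+a)}$ of [Ha21].

The lower bound is a version of a standard argument.

**Lemma 4.1** *For every $\gamma\in(0,1]$ and $t\ge1$, we have $\mathrm E\,\pi_F^{(t)}\ge\frac\gamma8\big(M_\gamma(t)-\frac1t\big)$.*

**Proof.** Fix $\underline x$ and a largest $\gamma$-shattered set, of size $k$ and with levels $h_i$. Form $\lfloor k/2\rfloor$ disjoint pairs $(i,i')$ of its elements. For each pair let $\tau=\sigma_i$ if $\sigma_i\ne\sigma_{i'}$, and let $\tau$ be a new fair sign otherwise. Choose $f\in F$, depending only on the $\tau$'s, that is high at $i$ and low at $i'$ when $\tau=1$, and the reverse when $\tau=-1$. Then

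$$\tau\,(f(x_i)-f(x_{i'}))\ge\tau\,(h_i-h_{i'})+\gamma.$$

Given the $\tau$'s, the signs $\sigma_i$ and $\sigma_{i'}$ have means $\tau/2$ and $-\tau/2$, and unpaired signs have mean 0. The terms $Pf$ therefore cancel in expectation, and

$$\mathrm E\sum_l\sigma_l\,(f(x_l)-Pf)\ge\frac\gamma2\Big\lfloor\frac k2\Big\rfloor\ge\frac{\gamma(k-1)}4.$$

Average over $\underline x$ and use (3). □

Write $\rho=\mathrm E\,\pi_F^{(t)}$. For Boolean classes the lemma reads $M(t)\le8\rho+1/t$. In general, using $M_\gamma\le1$ for $\gamma\le\rho$ and the lemma for $\gamma>\rho$, we obtain

$$M(t)\le\frac1t+\rho+8\rho\ln\frac1\rho.\tag{10}$$

The logarithm is needed for real-valued classes. Under the uniform distribution on $[0,1]$, the class $\{2^{-j}\mathbf 1_S: j\ge0,\ \#S\le2^j\}$ has $\rho=1/t$ and $M(t)\ge(\log t)/(2t)$.

We turn to optimality. Call a sequence $\theta$ a *profile* if $\theta(1)=1$, $\theta(s)$ is nonincreasing with limit 0, and $s\theta(s)$ is nondecreasing. By Lemma 2.1, $\max(M(s),1/s)$ is a profile whenever $M(s)\to0$. So profiles describe every possible decay of $M$, up to the term $1/s$.

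**Lemma 4.2** *For every profile $\theta$ there is a finite or infinite sequence of masses $p_i>0$ such that $\sum_ip_i\le1/2$ and, for all $s\ge1$,*

$$\theta(s)/4\le\sum_i\min(p_i,1/s)\le3\theta(s).$$

**Proof.** Let $d(s)=s\theta(s)$ and $\varphi(s)=\min\{s,\ \inf_{k\ge1}d(k)(1+s/k)\}$. The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Since $d(s)\le d(k)\max(1,s/k)$, we have $d\le\varphi\le2d$ on the positive integers. The increments $a_k=\varphi(k)-\varphi(k-1)$ therefore decrease to 0, and

$$\varphi(s)=\sum_{k\ge1}w_k\min(1,s/k),\qquad w_k=k(a_k-a_{k+1})\ge0.$$

Define integers $l_k\ge0$ by $l_1+\dots+l_k=\lceil w_1+\dots+w_k\rceil$. Summation by parts gives

$$d(s)\le\varphi(s)\le\sum_kl_k\min(1,s/k)\le\varphi(s)+1\le3d(s).$$

For each $k$, take $l_k$ masses equal to $1/(4k)$. The display gives the required inequalities, and at $s=1$ it gives $\sum_ip_i\le(\varphi(1)+1)/4=1/2$. □

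**Theorem 4.2** *For every profile $\theta$ there are Boolean triples $\langle X^+,P^+,F^+\rangle$ and $\langle X^-,P^-,F^-\rangle$ with the same parameter $M$, such that $\theta/7\le M\le3\theta$ and, for all $t\ge1$:*

1. $\mathrm E\,\pi_{F^+}^{(t)}\ge U(t)/32$;
2. $\mathrm E\,\pi_{F^-}^{(t)}=M(t)$.

**Proof.** Take the masses of Lemma 4.2. The space $X^+$ consists of atoms of masses $p_i$, together with two points $b,b'$ that share the remaining mass equally. The class $F^+$ consists of the sets $S\cup\{b\}$, where $S$ is a finite set of atoms.

To obtain $X^-$, replace the $i$-th atom by an interval $B_i$ over which the mass $p_i$ is spread uniformly. The class $F^-$ consists of the finite subsets of $\bigcup_iB_i$ that have at most one point in each $B_i$.

In both cases the largest shattered subsample has one point for each occupied atom or interval. Thus

$$M(s)=\frac1s\sum_i\big(1-(1-p_i)^s\big).$$

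Each summand lies between $(1-1/e)\min(1,sp_i)$ and $\min(1,sp_i)$, so $\theta/7\le M\le3\theta$.

1. We use the classical estimate for a discrete distribution (see [BeKo13]). Let $N_i$ count the sample points at the $i$-th atom, and put $Y_i=N_i-tp_i$. Comparing the supremum and the infimum of $\nu_f-Pf$ over $F^+$ gives $2t\,\pi_{F^+}^{(t)}\ge\sum_i|Y_i|$.

   With $v_i=\mathrm EY_i^2\ge tp_i/2$, we have $\mathrm EY_i^4\le v_i+3v_i^2$. By Hölder's inequality,
   $$\mathrm E|Y_i|\ge\frac{(\mathrm EY_i^2)^{3/2}}{(\mathrm EY_i^4)^{1/2}}\ge\frac{v_i}{\sqrt{1+3v_i}}\ge\frac14\min\big(tp_i,\sqrt{tp_i}\big).$$
   Hence $\mathrm E\,\pi_{F^+}^{(t)}\ge\frac18\sum_i\min(p_i,\sqrt{p_i/t})$. On the other hand, (1) and $\sum_{s\le t}s^{-1/2}\le2\sqrt t$ give $U(t)\le4\sum_i\min(p_i,\sqrt{p_i/t})$.

2. Every member of $F^-$ has probability 0, and the sample points in the intervals are almost surely distinct. So $t\,\pi_{F^-}^{(t)}$ equals the number of occupied intervals. □

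Here $U(t)\ge1/(7\sqrt t)$, so $F^+$ attains the whole bound of Theorem 4.1, additive term included.

The class $F^+$ can also be placed on the Boolean cube. Replacing $\theta(s)$ by $\min(\theta(s),t_0\theta(t_0)/s)$ changes nothing for $s\le t_0$, and leaves at most $3t_0$ atoms (let $s\to\infty$ in Lemma 4.2). The example then fits in $\{0,1\}^n$ whenever $3t_0+2\le2^n$.

To pass to sample sizes, let

$$\psi(u)=\#\{s\ge1:M(s)>u\},\qquad J(\eta)=\int_\eta^1\sqrt{\psi(u)}\,du.$$

**Theorem 4.3** *For every $\langle X,P,F\rangle$,*

$$T(\epsilon,\delta)\le\frac C{\epsilon^2}\Big(J(c\epsilon)^2+\ln\frac1\delta\Big).$$

*For every profile, and all $\epsilon,\delta$ below an absolute constant, the class $F^+$ satisfies*

$$T(\epsilon,\delta)\ge\frac c{\epsilon^2}\Big(J(64\epsilon)^2+\ln\frac1\delta\Big).$$

**Proof.** Write $M(s)=\int_0^1\mathbf 1\{s\le\psi(u)\}\,du$ and use $\sqrt k\le\sum_{s\le k}s^{-1/2}\le2\sqrt k$. This gives

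$$\int_0^1\sqrt{\min(1,\psi(u)/t)}\,du\le U(t)\le2\int_0^1\sqrt{\min(1,\psi(u)/t)}\,du.\tag{11}$$

In particular $U(t)\le2\eta+2J(\eta)/\sqrt t$. Taking $\eta=c\epsilon$, the upper bound follows from Theorem 4.1 and (4).

For the lower bound we use the reverse Chernoff inequality of [KlYo15]. If $0<q,\xi\le1/2$ and $\xi^2qt\ge3$, then an event of probability $q$ has frequency at least $(1+\xi)q$ with probability at least $e^{-9\xi^2qt}$.

The event $\{b\}\in F^+$ has $q\in[1/4,1/2]$. With $\xi=2\epsilon/q$ and $\epsilon\le1/64$, we get

$$\Pr\{\pi_{F^+}^{(t)}>\epsilon\}\ge e^{-144\epsilon^2t}\qquad\text{for all }t\ge\epsilon^{-2}.$$

Let $T=T(\epsilon,\delta)$. If $\delta$ is below an absolute constant, the choice $t=\lceil\epsilon^{-2}\rceil$ shows that $T\ge\epsilon^{-2}$. The choice $t=T$ then gives $T\ge\ln(1/\delta)/(144\epsilon^2)$.

By (5), $\mathrm E\,\pi_{F^+}^{(T)}\le2\epsilon$. So $M(T)\le U(T)\le64\epsilon$ by Theorem 4.2. Hence $\psi(u)<T$ for $u\ge64\epsilon$, and (11) gives $J(64\epsilon)\le64\epsilon\sqrt T$. Averaging the two lower bounds on $T$ completes the proof. □

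We can now give the sharp form of the characterization in [BeCaMoPa92]. Implied constants may depend on $\beta$ and on the constants in the hypotheses, but not on $n,t,\epsilon,\delta$.

**Theorem 4.4** *A family $\{\langle X_n,P_n,F_n\rangle\}_{n\ge1}$ of $[0,1]$-valued classes is polynomially uniformly convergent iff $M(n,t)=O(n/t^\beta)$ for some $\beta\in(0,1]$. In that case*

$$T_n(\epsilon,\delta)=O\Big(S_\beta+\frac{\ln(1/\delta)}{\epsilon^2}\Big),\qquad S_\beta=\begin{cases}(n/\epsilon)^{1/\beta}&\text{if }\beta<1/2,\\ (n/\epsilon)^2\ln^2(1/\epsilon)&\text{if }\beta=1/2,\\ n^{1/\beta}/\epsilon^2&\text{if }\beta>1/2.\end{cases}$$

*For each $\beta$, some Boolean family with $M(n,t)=O(n/t^\beta)$ requires this order for all $n$ and all sufficiently small $\epsilon,\delta$.*

*Moreover, for a Boolean family and a fixed $\beta\in(0,1/2)$, the following are equivalent:*

C1. $T_n(\epsilon,\delta)=O\big((n/\epsilon)^{1/\beta}+\epsilon^{-2}\ln(1/\delta)\big)$.

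C2. $\mathrm E\,\pi_{F_n}^{(t)}=O(n/t^\beta)$.

C3. $M(n,t)=O(n/t^\beta)$.

C4. $H_{F_n}(t)/t=O(n/t^\beta)$.

**Proof.**

- *Sufficiency.* If $M(n,t)\le Kn/t^\beta$, then $\psi(u)\le(Kn/u)^{1/\beta}$. Hence $J(\eta)\le(Kn)^{1/(2\beta)}\int_\eta^1u^{-1/(2\beta)}du$, and Theorem 4.3 gives the three cases. This also proves C3 ⇒ C1.

- *Optimality.* Take $F_n$ to be the class $F^+$ for the profile $\theta(s)=\min(1,n/s^\beta)$. Since $M\ge\theta/7$, we have $\psi(u)\ge\frac12(n/7u)^{1/\beta}$ for $u\le1/14$. Apply the lower bound of Theorem 4.3.

- *Necessity.* Suppose that $T_n(\epsilon,1/2)\le K(n/\epsilon)^a$, where we may take $K\ge1$ and $a\ge2$. Given $t$, put $\epsilon=n(K/t)^{1/a}$. Then $\mathrm E\,\pi_{F_n}^{(t)}\le2\epsilon$, by (5) if $\epsilon\le1/2$ and trivially otherwise. Since $\rho+8\rho\ln(1/\rho)\le C\sqrt\rho$ on $(0,1]$, inequality (10) gives $M(n,t)=O(n/t^{1/(2a)})$.

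- C1 ⇒ C2 is the bound $\mathrm E\,\pi_{F_n}^{(t)}\le2\epsilon$ just obtained, with $a=1/\beta$.

- C2 ⇒ C3 follows from Lemma 4.1 with $\gamma=1$.

- C3 ⇔ C4 follows from (6). □

The range $\beta<1/2$ in the equivalence cannot be enlarged. For the profile $\theta(s)=s^{-\beta}$, the class $F^+$ has expected deviation of order $(\ln t)/\sqrt t$ when $\beta=1/2$, and of order $1/\sqrt t$ when $\beta>1/2$.

## 5 Rate of learning: consistent algorithms

Uniform convergence is sufficient, but not necessary, for learning under a fixed distribution [BeCaMoPa92]. We now show that the optimal guarantee for consistent algorithms is a different average of $M$.

Let $F$ be Boolean and let $f\in F$ be the target. Let $e_f^{(t)}(\underline x)$ be the supremum of $P\{h\ne f\}$ over all $h\in F$ that agree with $f$ on $\underline x$.

**Theorem 5.1** *For every target $f$, with probability at least $1-\delta$,*

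$$e_f^{(t)}\le\frac{12}t\Big(\sum_{s=1}^tM(s)+\ln\frac2\delta\Big).$$

**Proof.** For $t\ge8/\epsilon$, the double sample argument of [BlEhHaWa89], stopped before $\Delta_F$ is replaced by its maximum, gives

$$\Pr\{e_f^{(t)}>\epsilon\}\le2\cdot2^{-\epsilon t/2}\,\mathrm E\,\Delta_F(x_1,\dots,x_{2t}).$$

By [BoLuMa00], $\ln\mathrm E\,\Delta_F(x_1,\dots,x_{2t})\le H_F(2t)$. By (6) and the monotonicity of $M$, $H_F(2t)\le4\sum_{s\le t}M(s)$.

Let $\epsilon$ be the right-hand side in the statement. Then $\epsilon t\ge12\ln2>8$. Since $6\ln2>4$, the probability above is at most $\delta$. □

**Theorem 5.2** *For every profile $\theta$ there is a Boolean triple whose parameter $M^\circ$ satisfies $\theta/7\le M^\circ\le6\theta$, and a target $f$, such that for all $t$*

$$\mathrm E\,e_f^{(t)}\ge\frac1{40t}\sum_{s=1}^tM^\circ(s).$$

**Proof.** Use the space $X^-$ and the parameter $M$ of Theorem 4.2. Take the class of finite unions of subintervals, with at most one subinterval in each $B_i$. Intervals shatter any two points but no three, so $M\le M^\circ\le2M$.

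Let the target be the empty set. Then $e_f^{(t)}=\sum_ip_i\ell_i$, where $\ell_i$ is the relative length of the longest gap that the sample leaves in $B_i$. If $B_i$ receives $k$ points, the classical formula for the largest uniform spacing gives $\ell_i$ the conditional mean

$$\frac1{k+1}\sum_{j=1}^{k+1}\frac1j\ge\frac{\ln(k+2)}{k+1}.$$

The right-hand side decreases in $k$, and $k\le2tp_i$ with probability at least $1/2$. Hence

$$\mathrm E\,e_f^{(t)}\ge\frac12\sum_ip_i\,\frac{\ln(2+2tp_i)}{1+2tp_i}\ge\frac1{10t}\sum_i\ln(1+tp_i),$$

where the last step is checked separately for $tp_i\le1$ and $tp_i>1$. Finally,

$$\sum_{s\le t}M(s)\le\sum_i\int_0^t\frac{2p_i}{1+p_iy}\,dy=2\sum_i\ln(1+tp_i).$$

Together with $M^\circ\le2M$, this gives the claim. □

## 6 Conclusions and open problems

We have determined, up to absolute constants, the best guarantees that the sequence $M$ provides. The uniform deviation is at most of order $t^{-1/2}(1+\sum_{s\le t}M(s)/\sqrt s)$, and the error of consistent algorithms is at most of order $t^{-1}(1+\sum_{s\le t}M(s))$. Each order is attained, for every profile, by one class at all sample sizes. This answers the question on tight sample bounds in [BeCaMoPa92]. We have not addressed the other question of that paper, which asks for an informational parameter characterizing learnability.

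Two problems remain. Theorem 4.3 has different constants inside $J$ in its upper and lower bounds, and the optimal scale, found in [AlHaMoWa26] for the distribution–free case, is not determined here. For real-valued classes, the logarithm in (10) is unavoidable with our definition of $M$. We do not know whether a finer notion of shattering can satisfy both Theorem 4.1 and a lower bound without it.
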